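# On Undecidability of Differential Privacy for Automata with a Single Noisy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha, Sistla and Viswanathan showed that differential privacy of DiP automata can be decided in linear time, by a condition on the automaton's graph that ignores the noise parameters. Their model requires *output distinction*: the outcome of every comparison can be read off the output. We show that the problem becomes undecidable when this one requirement is removed. This holds for automata that sample a single Laplace threshold, never overwrite it, and have two output symbols. It holds even on one fixed graph, whose scaling factors are affine functions of a single rational number. Moreover, for each fixed $\gamma\in(0,1/2)$, the graph can be chosen so that no algorithm separates the private automata from those that, for every privacy budget, give some event probability at least $1-\gamma$ on one input and at most $\gamma$ on an adjacent input.

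## I. Introduction

Differential privacy [1], [2] requires that the output distribution of a mechanism change little when one person's data changes. Many mechanisms read a stream of real-valued query answers, perturb each with noise calibrated to a budget $\epsilon$, and compare it with a noisy threshold. The Sparse Vector Technique (SVT) is the standard example. Several of its published variants turned out not to be private [3], so one would like to check such mechanisms automatically.

For general programs this is impossible [4]. Chadha, Sistla and Viswanathan [5] found a model in which it is easy, even with unboundedly many real inputs. Their *DiP automata* have finite control and one storage variable. They decide in linear time whether there is a $d$ such that the automaton is $d\epsilon$-differentially private for all $\epsilon>0$, and they compute such a $d$. Every failure of privacy is explained by one of four patterns in the automaton's graph. In particular, the answer does not depend on the parameters of the noise.

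DiP automata are required to satisfy *output distinction*: the two transitions leaving a state must have different outputs. The characterization of privacy for automata with several variables [6] also assumes it. The requirement excludes every mechanism that keeps the result of a comparison to itself. Hiding a comparison can only improve privacy, so it is natural to ask how far the results of [5] extend to such mechanisms.

**Contributions.** We show that the decision procedure does not extend to them at any computational cost. We drop output distinction, keep the other requirements of [5], and use the usual definition of privacy in terms of output distributions. Our automata are *write-once*: they store one noisy threshold at the start and never change it, all their noise has mean zero, and they output only $\bot$ and $\top$. We prove the following (Theorem 4 and Corollary 5).

1. There is a family $\mathcal A_\theta$ of write-once automata, indexed by rationals $\theta\in[0,1]$, for which privacy is undecidable. All its members have the same states, transitions and outputs. Only the scaling factors vary, and they are affine in $\theta$.
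2. The non-private members are not recursively enumerable. Hence no effectively checkable notion of finite witness can replace the four patterns of [5].
3. No total computable function of $\theta$ bounds the constant $d$ of the private members.
4. Approximate privacy does not help. For any fixed $\epsilon_0>0$ and $\delta_0\in[0,1)$, it is undecidable whether some budget makes a given write-once automaton $(\epsilon_0,\delta_0)$-differentially private.

The difficulty is that a write-once automaton has little to compute with. It cannot update a counter, as the programs of [4] do. It cannot toss a coin of known bias, as the Markov chains of [7] do. Every branch depends on an unrestricted real input, so the input can force any path with probability close to one.

We therefore place the computation in the input. A long path of unlikely comparisons leaks privacy, unless it is masked by a shorter path that has the same output and is about as likely. An input that defeats every such shortcut must satisfy a system of linear inequalities whose coefficients are the scaling factors. We tune the coefficients to a critical value. At that value, arbitrarily long solutions exist only if the inequalities can hold with equality forever, and the equalities simulate a Turing machine.

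**Organization.** Section II fixes notation. Section III defines write-once automata and gives the construction. Section IV presents the main results. Sections V and VI discuss related work and open questions. The longer proofs are in the Appendix. The only substantial external result used is Hooper's theorem [8].

## II. Preliminaries

*Vectors.* For a real $b$, let $b^+=\max(b,0)$. For vectors, this operation and all inequalities are coordinatewise. The sum of the entries of a non-negative vector $m$ is $|m|$. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix.

*Laplace Distribution.* As in [5], $\mathsf{Lap}(k,\mu)$ has density $\frac k2e^{-k|z-\mu|}$. For $Z\sim\mathsf{Lap}(1,0)$, let $\varphi(b)=\Pr[Z\ge b]$. Then $\varphi(b)=\frac12e^{-b}$ for $b\ge0$, and $\varphi(-b)=1-\varphi(b)$. The function $\varphi$ is continuously differentiable, and for all $b$,

$$\tfrac12e^{-b^+}\le\varphi(b)\le e^{-b^+},\qquad \varphi(2b)\le2\varphi(b),\tag{1}$$

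$$|\varphi'(b)|=\min\{\varphi(b),\varphi(-b)\}\le2\varphi(b)\varphi(-b).\tag{2}$$

*Differential Privacy.* Two finite real sequences $\sigma,\sigma'$ are *adjacent* if they have the same length and $\|\sigma-\sigma'\|_\infty\le1$. A mechanism $\mathcal A$ is *$(\epsilon_0,\delta_0)$-differentially private* if

$$\Pr[\mathcal A(\sigma)\in E]\le e^{\epsilon_0}\Pr[\mathcal A(\sigma')\in E]+\delta_0$$

for all adjacent $\sigma,\sigma'$ and all sets $E$ of outputs. We omit $\delta_0$ when it is zero.

**Definition 1.** Let $\mathcal A$ be a mechanism with a budget parameter $\epsilon>0$.

- $\mathcal A$ is *private* if there is a $d>0$ such that it is $d\epsilon$-differentially private for every $\epsilon$.
- $\mathcal A$ is *$\gamma$-exposed* if, for every $\epsilon$, there are adjacent $\sigma,\sigma'$ and a set $E$ with $\Pr[\mathcal A(\sigma)\in E]\ge1-\gamma$ and $\Pr[\mathcal A(\sigma')\in E]\le\gamma$.

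If $\gamma<1/2$, then a $\gamma$-exposed mechanism is not private, as one sees by taking $\epsilon$ small.

*Mortality.* Our Turing machines are deterministic and have one two-way infinite tape. A configuration may have any state and any tape contents, including infinitely many non-blank cells. A machine is *mortal* if it halts from every configuration. Hooper [8] proved that mortality is undecidable.

By compactness, a mortal machine halts within a uniform number of steps, and any proposed bound can be checked. So the mortal machines are recursively enumerable, and the immortal ones are not.

## III. Write-once automata

### A. Syntax and semantics

**Definition 2.** A *write-once automaton* has finitely many states and output alphabet $\{\bot,\top\}$.

- The initial state reads no input and is never re-entered. It stores a sample from $\mathsf{Lap}(\epsilon,0)$ in the variable $\mathsf x$, outputs $\bot$, and moves to a designated state.
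- Every other state has a rational *scaling factor* $c>0$. It reads the next input $a$ and draws $\mathsf{insample}$ from $\mathsf{Lap}(c\epsilon,a)$. It has two transitions, guarded by $\mathsf{insample}\ge\mathsf x$ and $\mathsf{insample}<\mathsf x$. Each specifies an output symbol and a next state, and neither changes $\mathsf x$.

The computation ends when the input is exhausted.

Such an automaton meets every requirement on DiP automata in [5] except possibly output distinction. The probability of an output word is the sum of the probabilities of the paths that produce it. Under output distinction the sum has at most one term, and Definition 1 reduces to the pathwise definition in [5].

### B. Tests

A *test* is a comparison together with a sign $\chi\in\{+1,-1\}$. A test of sign $+1$ *passes* if $\mathsf{insample}\ge\mathsf x$. A test of sign $-1$ passes if $\mathsf{insample}<\mathsf x$. A test that does not pass *fails*.

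Put $\xi=\epsilon\mathsf x$, so that $\xi\sim\mathsf{Lap}(1,0)$. On input $a$, the *offset* $\beta$ and the *height* $b$ of a test are

$$\beta=-\chi\epsilon a,\qquad b=\beta+\chi\xi.$$

Given $\xi$, a test with scaling factor $c$ passes with probability $\varphi(cb)$.

### C. The automaton of a system

**Definition 3.** A *system* $\mathcal S$ consists of integers $n\ge1$ and $\ell\ge0$, a rational $\kappa>0$, and an $n\times n$ matrix $M_\alpha$ with positive rational entries for each *mode* $\alpha\in\{0,1\}^\ell$.

Given a system and an integer $q\ge9$, we define an automaton $\mathcal A(\mathcal S,q)$. Its finite control keeps a *status*, which is one of

$$\mathsf{idle},\quad\mathsf{active},\quad\mathsf{audit}(i)\ \ (1\le i\le n),\quad\mathsf{appeal}(0),\quad\mathsf{appeal}(1),\quad\mathsf{done}.$$

The status is initially $\mathsf{idle}$. After sampling $\mathsf x$, the automaton works in rounds $t=1,2,\dots$. Unless stated otherwise, a test has sign $+1$, has scaling factor $1$, and outputs $\bot$ on both outcomes. Round $t$ has four parts.

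1. **One stop test.** If it passes, output $\top$ and go to the report described below.
2. **One restart test.** If it passes and the status is not $\mathsf{done}$, set the status to $\mathsf{active}$.
3. **$\ell$ mode tests.** Their outcomes form the mode $\alpha$ of this round.
4. **$n$ data tests**, of sign $(-1)^t$. Their scaling factors and their effect are given by the following table.

| Status | Factor of the $j$th test | New status |
|---|---|---|
| $\mathsf{active}$ | $1$ | $\mathsf{active}$ if all pass; $\mathsf{audit}(i)$ if only the $i$th fails; otherwise $\mathsf{idle}$ |
| $\mathsf{audit}(i)$ | $M_\alpha[i,j]$ | $\mathsf{appeal}(1)$ if all pass; otherwise $\mathsf{appeal}(0)$ |
| $\mathsf{appeal}(v)$ | $\kappa$ | $\mathsf{done}$ if $v=1$ or some test passes; otherwise $\mathsf{idle}$ |
| $\mathsf{idle}$, $\mathsf{done}$ | $1$ | unchanged |

The **report** consists of $\rho=2q^7$ tests. Their scaling factor is $1$ if the status is $\mathsf{done}$ and $2$ otherwise. Each outputs $\top$ if it passes and $\bot$ if it fails. After the report, the automaton outputs $\bot$ on every remaining input.

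This is a write-once automaton. Its states, transitions and outputs depend only on $n$, $\ell$ and $q$. The matrices and $\kappa$ occur only as scaling factors.

## IV. Undecidability of Differential Privacy

We first determine exactly when $\mathcal A(\mathcal S,q)$ is private. The following informal calculation motivates the criterion.

Suppose the data heights of round $t$ form a large positive vector $m_t$. Measure the cost of a path by the negative logarithm of its probability. By (1), staying active in round $t$ costs about $|m_t|$, while failing a test is almost free. A path that fails only the $i$th data test of round $t$ saves $m_{t,i}$ and the cost of all later rounds. To reach $\mathsf{done}$, it must then pay either $(M_\alpha m_{t+1})_i$ for the audit or some $\kappa m_{t+2,j}$ for the appeal. The long path dominates when all these shortcuts cost more than they save.

**Definition 4.** A *chain of length $K\ge1$* in $\mathcal S$ is a sequence $m_1,\dots,m_{K+2}$ of strictly positive vectors in $\mathbb R^n$ with the following property. Put $Y_t=\sum_{s=t}^{K+2}|m_s|$. For every $t\le K$ there is a mode $\alpha_t$ such that, for all $i$ and $j$,

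$$m_{t,i}+Y_{t+1}<(M_{\alpha_t}m_{t+1})_i,\tag{3}$$

$$m_{t,i}+Y_{t+1}<\kappa\,m_{t+2,j}.\tag{4}$$

The system is *unbounded* if it has chains of every length, and *bounded* otherwise.

**Theorem 1.** *If $\mathcal S$ is bounded, then $\mathcal A(\mathcal S,q)$ is private. If $\mathcal S$ is unbounded, then $\mathcal A(\mathcal S,q)$ is $(4/q)$-exposed.*

The second statement is proved in Appendix B and the first in Appendix C. The appeal prevents the input from disabling individual shortcuts by using negative heights. Restarts amplify a leak on a rare event into a leak on a likely one. The report lets the status $\mathsf{done}$ mask all the others.

**Example 1.** Take $n=1$, $\ell=0$, $\kappa=8$ and the single matrix $(c)$. We claim that the automaton is private if and only if $c<4$.

If $c\ge4$, then $m_t=2^{-t}$ gives chains of every length, since $Y_t<2^{1-t}=4m_{t+1}=8m_{t+2}$.

In any chain, the ratios $x_t=Y_t/Y_{t+1}$ exceed $1$. Inequality (3) reads $Y_t<c(Y_{t+1}-Y_{t+2})$, so

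$$x_t<c\,(1-1/x_{t+1})\le(c/4)\,x_{t+1}\qquad(t\le K).$$

Hence $1<x_1\le(c/4)^{K-1}c$, which bounds $K$ when $c<4$. So without output distinction, privacy is no longer a property of the graph.

The value $4$ is critical because $x^2-4x+4$ has a double root. The next lemma uses a double root in higher dimension to turn inequalities into equalities.

Let $(T_\alpha)$ be a family of $n\times n$ matrices whose columns sum to $1$. Negative entries are allowed. An *orbit* is an infinite sequence $u_0,u_1,\dots$ of probability vectors in which each $u_{j+1}$ equals $T_\alpha u_j$ for some $\alpha$, which may depend on $j$. The orbit is *$\eta$-interior* if all entries of all its vectors are at least $\eta$.

**Lemma 2.** *Let $k\ge1$ be an integer, $n=k^2$ and $\Lambda=k+1$, and let $\eta>0$ be rational. Let $T_\alpha$, for $\alpha\in\{0,1\}^\ell$, be rational $n\times n$ matrices with column sums $1$ and entries greater than $-1/k$. Define a system by*

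$$M_\alpha=\Lambda\,(T_\alpha+J/k),\qquad\kappa=2\Lambda^2/\eta.$$

1. *If there is an $\eta$-interior orbit, then the system is unbounded.*
2. *If the system is unbounded, then there is an orbit.*

*Proof.* (1) Given $K$, read the orbit backwards by setting $m_t=\Lambda^{-t}u_{K+2-t}$. For $t\le K$ and a suitable $\alpha_t$ we have $m_t=\Lambda T_{\alpha_t}m_{t+1}$. Therefore

$$M_{\alpha_t}m_{t+1}=m_t+(\Lambda^{-t}/k)\mathbf 1.$$

Since $Y_{t+1}<\sum_{s>t}\Lambda^{-s}=\Lambda^{-t}/k$, inequality (3) holds. Also

$$m_{t,i}+Y_{t+1}<2\Lambda^{-t}=\kappa\eta\Lambda^{-t-2}\le\kappa m_{t+2,j},$$

which is (4).

(2) Each column of $M_\alpha$ sums to $\Lambda(1+k)=\Lambda^2$. Summing (3) over $i$ gives

$$|m_t|+k^2Y_{t+1}\le\Lambda^2|m_{t+1}|.\tag{5}$$

In particular, $Y_{t+1}\le Y_t\le\Lambda^2Y_{t+1}$.

For each $K$, take a chain of length $2K+1$, index it from $-K$, and scale it so that $Y_0=1$. Then $\Lambda^{-2|t|}\le Y_t\le\Lambda^{2|t|}$ for $|t|\le K$. By a diagonal argument, there is a subsequence of these chains along which $m_t$, $Y_t$ and $\alpha_t$ converge for every $t\in\mathbb Z$. The limits satisfy $m_t\ge0$, $Y_t>0$, $|m_t|=Y_t-Y_{t+1}$, and

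$$m_t+Y_{t+1}\mathbf 1\le M_{\alpha_t}m_{t+1}.\tag{6}$$

They also satisfy (5), which is the sum of the coordinates of (6). Since $k^2-1-\Lambda^2=-2\Lambda$, we can rewrite (5) as

$$Y_t-2\Lambda Y_{t+1}+\Lambda^2Y_{t+2}\le0.$$

Thus $\Lambda^tY_t$ is a positive concave sequence on $\mathbb Z$, so it is constant. Hence $Y_t=\Lambda^{-t}$ and (5) is an equality. It follows that every coordinate of (6) is an equality.

Now $|m_t|=k\Lambda^{-t-1}$, so $(\Lambda/k)Jm_{t+1}=Y_{t+1}\mathbf 1$. Equality in (6) therefore says that $m_t=\Lambda T_{\alpha_t}m_{t+1}$. The vectors $u_j=m_{-j}/|m_{-j}|$ form an orbit. ∎

Orbits can simulate Turing machines, and the machine can be encoded in a single parameter. The following lemma is proved in Appendix D.

**Lemma 3.** *There are $k,\ell,\eta$ and matrices $T_\alpha(\theta)$, with entries affine in $\theta$, that satisfy the hypotheses of Lemma 2 for every rational $\theta\in[0,1]$ and have the following property. From a Turing machine $\mathcal T$ one can compute a rational $\theta(\mathcal T)\in[0,1]$ at which the matrices have no orbit if $\mathcal T$ is mortal, and have an $\eta$-interior orbit otherwise.*

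We can now prove the main theorem.

**Theorem 4.** *Let $\gamma\in(0,1/2)$. There are write-once automata $\mathcal A_\theta$, for rational $\theta\in[0,1]$, that have the same states, transitions and outputs, and whose scaling factors are affine in $\theta$, such that for every Turing machine $\mathcal T$:*

- *if $\mathcal T$ is mortal, then $\mathcal A_{\theta(\mathcal T)}$ is private;*
- *otherwise, $\mathcal A_{\theta(\mathcal T)}$ is $\gamma$-exposed.*

*Consequently, no decidable set contains every $\theta$ for which $\mathcal A_\theta$ is private and excludes every $\theta$ for which it is $\gamma$-exposed.*

*Proof.* Let $\mathcal S_\theta$ be the system that Lemma 2 builds from the matrices of Lemma 3. Choose $q\ge9$ with $4/q\le\gamma$, and put $\mathcal A_\theta=\mathcal A(\mathcal S_\theta,q)$. By the two lemmas, $\mathcal S_{\theta(\mathcal T)}$ is bounded exactly when $\mathcal T$ is mortal. Now apply Theorem 1 and Hooper's theorem. ∎

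**Corollary 5.** *Let $\mathcal A_\theta$ be a family as in Theorem 4.*

1. *The set of $\theta$ for which $\mathcal A_\theta$ is not private is not recursively enumerable.*
2. *There is no total computable integer-valued function $d$ such that every private $\mathcal A_\theta$ is $d(\theta)\epsilon$-differentially private for all $\epsilon$.*
3. *For fixed $\epsilon_0>0$ and $\delta_0\in[0,1)$, it is undecidable whether a given write-once automaton is $(\epsilon_0,\delta_0)$-differentially private for some budget $\epsilon>0$.*

*Proof.* (1) Theorem 4 reduces immortality to this set.

(2) The probability of an output word is a finite sum of integrals, against the density of $\xi$, of products of values of $\varphi$. It is continuous in $\epsilon$ and the input, and it is computable to any precision at rational arguments. Suppose $d$ existed. Then $\mathcal A_\theta$ would be non-private exactly when some rational $\epsilon$, rational adjacent inputs and output word strictly violate the bound $e^{d(\theta)\epsilon}$. Such violations can be enumerated, contradicting (1).

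(3) Apply Theorem 4 with $\gamma$ so small that $(1+e^{\epsilon_0})\gamma<1-\delta_0$. A private automaton meets the target when $\epsilon$ is small enough. A $\gamma$-exposed automaton misses it for every $\epsilon$. ∎

## V. Related Work

*Decision procedures.* The model and the problem studied here come from [5]. Chadha, Sistla, Viswanathan and Bhusal [6] allow several storage variables and obtain a PSPACE-complete criterion, which characterizes privacy for output-distinct automata. Farzan, Li, Nikolov and Nittoor [9] give decision procedures based on probabilistic couplings. For Boolean programs, the complexity of verifying privacy is studied in [10], [11].

*Undecidability.* Barthe et al. [4] prove undecidability by keeping the counters of a Minsky machine in program variables. Our automata cannot update their only storage variable.

The closest earlier result is due to Chistikov, Kiefer, Murawski and Purser [7]. They show that boundedness of probability ratios is undecidable for labelled Markov chains, but decidable in polynomial time for unambiguous ones. Unambiguity there plays the role that output distinction plays here. Their reduction relies on prescribed transition probabilities and compares two starting states. A DiP automaton has no branch with a prescribed probability, and its privacy must be established for all adjacent real inputs.

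*Techniques.* Encoding stacks as real numbers and reducing from Hooper's theorem follows work on piecewise affine systems, in particular [12]. The recurrence and the constant $4$ in Example 1 are those of online bidding [13]. Lemma 8 uses the standard bound on influences by the number of pivotal bits; see [14]. The last step of Appendix C is the threshold shift from the usual analysis of SVT [2].

## VI. Conclusion

With output distinction, privacy of a DiP automaton is a linear-time property of its graph. Without it, privacy is undecidable even for a fixed graph and a threshold that is written once.

Two questions remain open. Our construction needs different states to use different scaling factors, and we do not know whether the problem is decidable when all factors are equal. We also do not know whether the private write-once automata are recursively enumerable, that is, whether their privacy admits a sound and complete effective proof system.

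## Appendix A. Auxiliary definitions

Fix $\mathcal A(\mathcal S,q)$. We condition on $\xi$ and regard probabilities as functions of the vector $b$ of heights, whose coordinates we treat as free real variables.

*Tame functions.* A non-negative, continuously differentiable function $F$ is *$D$-tame* if $\|\nabla F\|_1\le DF$ everywhere. Integrating this differential inequality along a segment gives

$$F(b')\ge e^{-D\|b-b'\|_\infty}F(b).\tag{7}$$

A sum of $D$-tame functions is $D$-tame. The product of a $D$-tame and a $D'$-tame function is $(D+D')$-tame. By (2), the functions $\varphi(\pm cb_j)$ are $c$-tame.

*Trials.* A *trial* is a block of consecutive rounds, numbered $1,\dots,L$, that starts with status $\mathsf{active}$ and in which the stop and restart tests are ignored. It *succeeds* if it ends with status $\mathsf{done}$. Let $b_t\in\mathbb R^n$ be the data heights of round $t$, and put

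$$p_t=\prod_j\varphi(b_{t,j}),\qquad f_{t,i}=\varphi(-b_{t,i})\prod_{j\ne i}\varphi(b_{t,j}).$$

These are the probabilities of moving from $\mathsf{active}$ to $\mathsf{active}$ and to $\mathsf{audit}(i)$ in round $t$.

For $t\le L-2$, let $h_{t,i}$ be the probability that rounds $t+1$ and $t+2$ lead from $\mathsf{audit}(i)$ to $\mathsf{done}$. Define

$$r_t=\sum_if_{t,i}h_{t,i},\qquad w_t=p_1\cdots p_{t-1}r_t,\qquad g=\sum_{t=1}^{L-2}w_t,$$

and set $w_t=0$ for $t>L-2$. Then $w_t$ is the probability that the trial leaves $\mathsf{active}$ in round $t$ and succeeds, and $g$ is its total success probability.

The function $r_t$ is a sum of products, each over at most $3n+\ell$ tests. So it is $B$-tame, where $B$ is $3n+\ell$ times the largest scaling factor of the automaton.

## Appendix B. Necessity of boundedness

Suppose $\mathcal S$ is unbounded, and fix $\epsilon>0$. Choose an even $L$ with

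$$4q^{2B+1}e^{-nL\epsilon}\le1/q.\tag{8}$$

Take a chain $m_1,\dots,m_{L+2}$ with modes $\alpha_1,\dots,\alpha_L$, scaled so that $Y_1=1$.

**One trial.** For a large real $R$, define offsets $\beta$ for a trial of $L+3$ rounds as follows.

- The data offsets are $Rm_t$ in round $t\le L+2$, and $0$ in round $L+3$.
- For $t\le L$, a mode test of round $t+1$ has offset $-2R$ if $\alpha_t$ prescribes a pass, and $2R$ otherwise. All other mode offsets are $0$.

Obtain $\beta'$ from $\beta$ by adding $\epsilon$ to each data offset of rounds $1,\dots,L$.

First evaluate at $b=\beta$. A trial that leaves $\mathsf{active}$ in round $t\le L$ can succeed only if the next mode differs from $\alpha_t$, or the audit passes in mode $\alpha_t$, or some appeal test passes. By (1),

$$w_t\le\sum_ie^{-R(1-Y_{t+1}-m_{t,i})}\Big(\ell e^{-2R}+e^{-R(M_{\alpha_t}m_{t+1})_i}+\sum_je^{-R\kappa m_{t+2,j}}\Big).$$

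By (3), (4) and $Y_{t+1}+m_{t,i}\le1$, this is $o(e^{-R})$ as $R\to\infty$. On the other hand, $h_{L+1,1}\ge\varphi(0)=1/2$, so

$$w_{L+1}\ge2^{-n(L+1)-1}e^{-R}.$$

Each $w_t$ is $(nL+B)$-tame. By (7), both estimates remain true, up to factors independent of $R$, on the box $\|b-\beta\|_\infty\le\ln q+\epsilon$. Fix $R$ so large that, throughout this box, $g\le2w_{L+1}$ and all data heights of rounds $1,\dots,L$ are positive. Let $w$ be the value of $w_{L+1}$ at $b=\beta$.

Now suppose $|\xi|\le\ln q$. The heights arising from either $\beta$ or $\beta'$ lie in the box, so

$$p_1\cdots p_L=2^{-nL}\exp\Big(-\sum_{t\le L}\sum_jb_{t,j}\Big).$$

The signs of the data tests alternate between rounds and $L$ is even, so $\xi$ cancels from this sum. Replacing $\beta$ by $\beta'$ multiplies the product by $e^{-nL\epsilon}$. The remaining factor $r_{L+1}$ of $w_{L+1}$ is the same for $\beta$ and $\beta'$. By (7), it is within a factor $q^B$ of its value at $\xi=0$. Hence, whatever the parity of the round in which the trial starts,

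$$g\ge q^{-B}w\ \text{ under }\beta,\qquad g\le2q^Be^{-nL\epsilon}w\ \text{ under }\beta'.\tag{9}$$

**Amplification.** Let $N=\lceil q^{B+1}/w\rceil\le2q^{B+1}/w$. We design an input $\sigma$ for the following intended run.

- It performs $N$ consecutive copies of the trial with offsets $\beta$. In these rounds all stop tests fail, and the restart test passes exactly in the first round of each copy.
- The next stop test passes.
- The input ends with the $\rho$ report tests, each of offset $5\ln q$.

Give the stop and restart tests offsets of the appropriate signs, and so large in absolute value that for every $|\xi|\le\ln q$ they all behave as intended with probability at least $1-1/q$. The offsets, together with the signs of the tests in the intended run, determine $\sigma$.

Define $\sigma'$ in the same way, with $\beta'$ in place of $\beta$ and all other offsets unchanged. The two inputs are adjacent. Let $E$ be the event that $\top$ occurs among the last $\rho$ outputs.

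We have $\Pr[|\xi|>\ln q]=1/q$. So, except with probability at most $2/q$, we have $|\xi|\le\ln q$ and the stop and restart tests behave as intended. Condition on such a $\xi$ and on these outcomes. The report heights then lie in $[4\ln q,6\ln q]$.

On $\sigma$, by (9), all trials fail with probability at most $\exp(-Nq^{-B}w)\le e^{-q}$. If some trial succeeds, the report contains no $\top$ with probability at most $\exp(-\rho q^{-6}/2)=e^{-q}$. Therefore $\Pr[\mathcal A(\sigma)\in E]\ge1-4/q$.

On $\sigma'$, by (8) and (9), some trial succeeds with probability at most $1/q$. If none succeeds, the report contains a $\top$ with probability at most $\rho q^{-8}/2=1/q$. Therefore $\Pr[\mathcal A(\sigma')\in E]\le4/q$. ∎

## Appendix C. Sufficiency of boundedness

Suppose $\mathcal S$ has no chain of length $K$. Put $H=K+4$ and $C=2^{nH+\ell}$. Throughout this appendix, the heights are arbitrary reals.

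### Long paths are masked

**Lemma 6.** *In a trial of $L$ rounds, if $s+H-1\le L$, then for every $i_0$,*

$$\varphi(-b_{s,i_0})\,p_1\cdots p_{s+H-1}\le C\sum_{t=s}^{s+H-3}w_t.$$

*Proof.* After dividing by $p_1\cdots p_{s-1}$ and renumbering the rounds, we may assume $s=1$. Put

$$m_t=b_t^+,\qquad Y_t=\sum_{u=t}^H|m_u|,\qquad\nu=(-b_{1,i_0})^+.$$

By (1), the left side of the claimed inequality is at most $e^{-\nu-Y_1}$.

For $t\le H-2$, let $\alpha_t$ be a most likely mode of round $t+1$. It has probability at least $2^{-\ell}$. Put

$$\mu_{t,i}=\min\Big\{(M_{\alpha_t}m_{t+1})_i,\ \kappa\min_jm_{t+2,j}\Big\}.$$

To get from $\mathsf{audit}(i)$ to $\mathsf{done}$, it suffices to draw mode $\alpha_t$ and pass the audit. It also suffices to pass any one appeal test. So (1) gives $h_{t,i}\ge2^{-\ell-n}e^{-\mu_{t,i}}$.

Since $(-b)^+=b^+-b$, (1) also gives $f_{t,i}\ge2^{-n}e^{b_{t,i}-|m_t|}$, as well as $p_u\ge2^{-n}e^{-|m_u|}$. Multiplying these bounds,

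$$Cw_t\ge\exp(-Y_1+Y_{t+1}+b_{t,i}-\mu_{t,i}).$$

If the lemma fails, it follows that

$$b_{t,i}+\nu+Y_{t+1}<\mu_{t,i}\qquad\text{for all }t\le H-2\text{ and all }i.\tag{10}$$

Call round $t$ *live* if $b_{t,i}+\nu\ge0$ for some $i$. Round $1$ is live by the choice of $\nu$. If $t\le H-2$ is live, then (10) gives $\mu_{t,i}>0$ for some $i$. This has two consequences. First, $m_{t+1}\ne0$, so round $t+1$ is live. Second, every entry of $m_{t+2}$ is positive.

By induction, $m_3,\dots,m_H$ are strictly positive, and so they equal $b_3,\dots,b_H$. By (10) and $\nu\ge0$, these $K+2$ vectors form a chain of length $K$. This is a contradiction. ∎

**Lemma 7.** *The success probability $g$ of a trial of any length is $D_1$-tame, where $D_1=B+2n(1+C)H$.*

*Proof.* By (2), $\|\nabla p_s\|_1\le2p_s\sum_i\varphi(-b_{s,i})$. The product rule gives

$$\|\nabla g\|_1\le Bg+2\sum_{s,i}\varphi(-b_{s,i})\sum_{t>s}w_t.$$

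Fix $s$ and $i$. The sum $\sum_{t\ge s+H}w_t$ vanishes unless $s+H\le L-2$. In that case it is at most $p_1\cdots p_{s+H-1}$, because its terms are probabilities of disjoint events that all require staying active through round $s+H-1$. By Lemma 6,

$$\varphi(-b_{s,i})\sum_{t>s}w_t\le(1+C)\sum_{t=s}^{s+H-1}w_t.$$

When we sum over $s$ and $i$, each $w_t$ occurs on the right at most $nH$ times. ∎

### Restarts

**Lemma 8.** *Fix any number of rounds and ignore the stop tests. The probability $G$ that the automaton has status $\mathsf{done}$ after these rounds is $(D_1+3)$-tame.*

*Proof.* We first treat the mode and data coordinates. Condition on the outcomes of the restart tests. Each passed restart begins a trial $I$, which lasts until just before the next passed restart, or until the end. The conditional probability of reaching $\mathsf{done}$ is $1-\prod_I(1-g_I)$. By Lemma 7, the $\ell_1$ norm of its gradient is at most

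$$D_1\sum_Ig_I\prod_{I'\ne I}(1-g_{I'})\le D_1\Big(1-\prod_I(1-g_I)\Big).$$

The inequality holds because exactly one success implies at least one success. After averaging over the restart outcomes, these coordinates contribute at most $D_1G$ to $\|\nabla G\|_1$.

For the restart coordinates, realize the tests by independent variables $Z_j\sim\mathsf{Lap}(1,0)$. Test $j$, when run with factor $c$, passes if $Z_j\ge cb_j$. Fix the $Z_j$ of all mode and data tests. Reaching $\mathsf{done}$ is now a Boolean function of the restart outcomes. Call a restart test *pivotal* if flipping its outcome changes the value of this function.

We claim that a run reaching $\mathsf{done}$ has at most three pivotal tests. Suppose it first reaches $\mathsf{done}$ in round $t+2$. Then the restart tests of rounds $t+1$ and $t+2$ failed. Let $s\le t$ be the last round up to $t$ whose restart test passed. The run is active from that restart until the data tests of round $t$.

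Keep the restart outcomes of rounds $s$, $t+1$ and $t+2$, and change the others arbitrarily. Unless the status is already $\mathsf{done}$, it still becomes $\mathsf{active}$ in round $s$. A restart in rounds $s+1,\dots,t$ then finds it $\mathsf{active}$ and has no effect. So $\mathsf{done}$ is still reached, which proves the claim.

Whether a restart test $j$ is pivotal is independent of its own outcome. If it is pivotal, one of its two outcomes leads to $\mathsf{done}$. By (2),

$$\Big|\frac{\partial G}{\partial b_j}\Big|\le\min\{\varphi(b_j),\varphi(-b_j)\}\Pr[j\text{ pivotal}]\le\Pr[j\text{ pivotal and }\mathsf{done}].$$

By the claim, the sum over all restart tests is at most $3G$. ∎

### Output probabilities

Fix an input length and an output word $o$ that some path produces. The position of the first $\top$ in $o$, or its absence, determines the role and the sign of every test. Let $J_0$ be the set of failed stop tests. Then

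$$\Pr[\mathcal A(\sigma)=o]=\int_{\mathbb R}\tfrac12e^{-|\xi|}\,F(b)\prod_{j\in J_0}\varphi(-b_j)\,d\xi,\qquad b_j=\chi_j(\xi-\epsilon\sigma_j).\tag{11}$$

Here $F=1$ if $o$ contains no $\top$. Otherwise,

$$F=\varphi(b_*)V,\qquad V=GR_1+(1-G)R_2.$$

In this formula, $b_*$ is the height of the passed stop test, and $G$ is the function of Lemma 8 for the completed rounds. For $c=1,2$, the function $R_c$ is the probability that report tests with factor $c$ produce the at most $\rho$ report symbols of $o$.

Both $R_1$ and $R_2$ are $2\rho$-tame. By (1), $R_2\le2^\rho R_1$, so $|R_1-R_2|\le2^\rho R_1$. Consequently,

$$\|\nabla V\|_1\le2^\rho R_1\|\nabla G\|_1+2\rho V\le\big(2^\rho(D_1+3)+2\rho\big)V,$$

where the last step uses Lemma 8 and $GR_1\le V$. So $F$ is $D$-tame with $D=1+2\rho+2^\rho(D_1+3)$. This constant does not depend on the input length, on $o$, or on $\epsilon$.

Let $\sigma'$ be adjacent to $\sigma$. Compare the integrand of (11) for $\sigma$ at $\xi$ with the integrand for $\sigma'$ at $\xi+\epsilon$. The $j$th height changes by $\chi_j\epsilon(1+\sigma_j-\sigma'_j)$. This change has absolute value at most $2\epsilon$, and it is non-negative for stop tests.

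Hence the product over $J_0$ does not decrease. By (7), $F$ decreases by a factor of at most $e^{2D\epsilon}$. The density decreases by a factor of at most $e^\epsilon$. Integrating gives

$$\Pr[\mathcal A(\sigma')=o]\ge e^{-(2D+1)\epsilon}\Pr[\mathcal A(\sigma)=o].$$

Summing over $o\in E$ shows that the automaton is $(2D+1)\epsilon$-differentially private for every $\epsilon>0$. ∎

## Appendix D. Proof of Lemma 3

**From Turing machines to stack programs.** A *stack* holds an infinite sequence over $\{-1,+1\}$. There are eight *instructions*: push $s$ or pop $s$, for $s=\pm1$, on stack 1 or stack 2. The instruction "pop $s$" can be executed only when the top symbol is $s$. A *rule* is a non-empty finite sequence of instructions, and a *program* is a non-empty finite list of rules. A program is *immortal* if, from some stack contents, one can execute complete rules one after another forever.

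Let $\mathcal T$ be a Turing machine. We may assume that it has at least one transition and that every transition moves the head. Encode its states and symbols by distinct binary blocks of a common length. Stack 1 holds the cells to the left of the head. Stack 2 holds the state, then the scanned cell, then the cells to its right.

Consider a transition that reads $a$ in state $p$, writes $a'$, and enters $p'$.

- If it moves right, include the rule that pops $p,a$ from stack 2, pushes $a'$ on stack 1, and pushes $p'$ on stack 2.
- If it moves left, include one rule for each symbol $a''$. The rule pops $p,a$ from stack 2, pops $a''$ from stack 1, and pushes $a',a'',p'$ on stack 2 in that order.

An infinite computation of $\mathcal T$ gives an infinite execution of the program. Conversely, given an infinite execution, cut the initial stacks into blocks and replace every block that is never popped by the code of the blank symbol. The result encodes a configuration from which $\mathcal T$ never halts. So the program is immortal exactly when $\mathcal T$ is.

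**A fixed interpreter.** Encode the eight instructions, a separator $\#$ and a padding letter $\square$ by distinct four-bit words, with $\square=(+1)^4$. Write the program as the infinite bit sequence

$$W=\square^\lambda\,\#\,\mathrm{rule}_1\,\#\,\mathrm{rule}_2\cdots\#\,\mathrm{rule}_r\,\square^\omega.$$

Let $l$ be the number of its letters other than $\square$. Choose $\lambda\ge1$ so that $10(\lambda+l+1)\le4^{4\lambda}$.

The *interpreter* is a nondeterministic finite control with a third stack and two phases, *skip* and *run*. It repeatedly pops four bits from stack 3, in four steps, and then takes a fifth step that depends on the letter read.

- In phase *skip*, it may stay in *skip*. If the letter is $\#$, it may instead switch to *run*.
- In phase *run*, if the letter is an instruction, it executes the instruction and stays in *run*. Otherwise it *reloads*: it replaces the contents of stack 3 by $W$ and returns to *skip*.

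This finite control does not depend on the program. Between consecutive reloads, the interpreter executes exactly one complete rule. So if it has a run with infinitely many reloads, from any configuration, then the program is immortal. Conversely, if the program is immortal, then the interpreter has an infinite run that starts in *skip* with $W$ on stack 3 and reloads at least once in every $5(\lambda+l+1)$ steps.

**From the interpreter to affine maps.** Encode a stack by

$$\mathrm{enc}(s_0s_1\cdots)=\tfrac34\sum_{j\ge0}s_j4^{-j}\in[-1,1].$$

The stack operations become $\mathrm{push}_s(z)=(z+3s)/4$ and $\mathrm{pop}_s(z)=4z-3s$. Define

$$\theta(\mathcal T)=1-\mathrm{enc}(W).$$

This is a computable rational with $0<\theta(\mathcal T)\le2\cdot4^{-4\lambda}$. In particular, $5(\lambda+l+1)\theta(\mathcal T)\le1$.

Number the control states of the interpreter $1,\dots,P$. For each of its transitions $\alpha$, from state $p$ to state $p'$, define an affine map $F_\alpha$ on vectors $(z_1,z_2,z_3,\tau,y,v)\in\mathbb R^6$ by the following simultaneous updates.

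- A push or pop acts on the corresponding coordinate $z_i$. A reload sets $z_3$ to $1-\theta$. The other stack coordinates are unchanged.
- A reload sets $\tau$ to $0$. Every other transition adds $\theta$ to $\tau$.
- The new $y$ is $p'/P$. The new $v$ is $3(Py-p)$, computed from the old $y$.

The coefficients of these maps are affine in $\theta$ and otherwise independent of $\mathcal T$. A *trajectory* is an infinite sequence of points, each the image of its predecessor under some $F_\alpha$.

*Claim. Let $\theta=\theta(\mathcal T)$. If $\mathcal T$ is immortal, then there is a trajectory in $[-1,1]^6$. If there is a trajectory in $[-2,2]^6$, then $\mathcal T$ is immortal.*

For the first statement, encode the run with frequent reloads, starting from $\tau=v=0$. Along it, $\tau$ stays in $[0,1]$ and $v$ stays $0$.

For the second, discard the first point of the trajectory, so that $Py$ is always the number of a control state. The bound $|v|\le2$ then forces each transition to start in the current control state. Since $\theta>0$ and $\tau$ is bounded, there are infinitely many reloads.

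It remains to interpret the stack coordinates. For $z\in[-2,2]$, we have $\mathrm{pop}_s(z)\in[-2,2]$ exactly when $sz\in[1/4,5/4]$. This holds for at most one $s$. Define a stack $\mathrm{dec}(z)$ by recording the symbols of such pops for as long as one is possible, and padding with $+1$ if the process stops. Then, for $z\in[-2,2]$:

- $\mathrm{dec}(z)=s\cdot\mathrm{dec}(\mathrm{pop}_s(z))$ whenever $\mathrm{pop}_s(z)\in[-2,2]$;
- $\mathrm{dec}(\mathrm{push}_s(z))=s\cdot\mathrm{dec}(z)$;
- $\mathrm{dec}(1-\theta)=W$.

So decoding the trajectory gives a legal run of the interpreter with infinitely many reloads. This proves the claim.

**From affine maps to matrices.** Let $k$ be a multiple of $12$, to be fixed below, and let $n=k^2$. Divide the $n$ coordinates into twelve equal groups $(i,\pm)$, for $1\le i\le6$. Define two maps.

- For $z\in\mathbb R^6$, the vector $\iota(z)\in\mathbb R^n$ has the entry $(2\pm z_i)/(2n)$ throughout group $(i,\pm)$.
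- For $u\in\mathbb R^n$, the $i$th entry of $\pi(u)\in\mathbb R^6$ is $12$ times the difference between the sums of $u$ over groups $(i,+)$ and $(i,-)$.

The entries of $\iota(z)$ sum to $1$, and $\pi(\iota(z))=z$. Moreover, $\iota(z)\ge0$ exactly when $z\in[-2,2]^6$. If $z\in[-1,1]^6$, then every entry of $\iota(z)$ is at least $\eta=1/(2n)$.

Let $T_\alpha(\theta)$ be the matrix whose $j$th column is $\iota(F_\alpha(\pi(\mathbf e_j)))$, where $\mathbf e_j$ is the $j$th unit vector. Its columns sum to $1$, and its entries are affine in $\theta$ with rational coefficients.

Each $\pi(\mathbf e_j)$ is $\pm12$ times a unit vector. So the entries of $T_\alpha(\theta)$ are at most $c_0/n$ in absolute value, for a constant $c_0$ independent of $k$, $\alpha$ and $\theta\in[0,1]$. Fix $k>c_0$. Then all entries exceed $-1/k$. Repeat one of the matrices until their number is a power of two, $2^\ell$. The hypotheses of Lemma 2 now hold.

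Since $\iota\circ F_\alpha\circ\pi$ is affine, we have $T_\alpha u=\iota(F_\alpha(\pi(u)))$ whenever the entries of $u$ sum to $1$. Hence $\iota$ maps a trajectory in $[-1,1]^6$ to an $\eta$-interior orbit. Conversely, every orbit, after its first vector is dropped, is the image under $\iota$ of a trajectory in $[-2,2]^6$. The lemma follows from the claim. ∎
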